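# How Many Agents Does It Take to Eliminate Introspective Formulas?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent $\mathsf{K45}$ and $\mathsf{S5}$, every formula is equivalent to an *agent-alternating* one, in which no modality lies immediately in the scope of a modality of the same agent. Within the modal logic cube, this normal form requires both introspection axioms. We ask which other logics have it, and we find that the answer depends on the number of agents. Let $\kappa(\mathsf L)$ be the least number of agents, all obeying $\mathsf L$, for which every formula has an agent-alternating equivalent. We compute $\kappa(\mathsf L)$ for every consistent normal modal logic that lacks the $\mathsf T$ axiom, contains the $\mathsf 4$ axiom, or is contained in $\mathsf{S5}$. On these logics its values are $1$, $2$, $3$, and $\infty$. In particular, the logic of partial orders of height at most $n$ needs exactly two agents if $n$ is $2$ or $3$, and exactly three for every $n\ge 4$. Outside the classified range, we show that four agents suffice for the logic of any finite reflexive frame without cycles of even length. Thus the normal form can exist for factive agents who obey neither introspection axiom.

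## 1 Introduction

Work on automated epistemic reasoning often begins by removing what agents believe about their own beliefs. In multi-agent $\mathsf{K45}$, any formula can be rewritten so that between two nested occurrences of $\Box_a$ there is always a modality of another agent. This normal form has been used for efficient reasoning [7], refinement quantifiers [5], planning [6], and knowledge compilation [4], and it has a precursor in [8]. It is natural to think that it exists because the agents are introspective. The following examples show that it can arise in two quite different ways.

**Flattening.** In $\mathsf{S5}$, the formula $\Diamond_a\Box_a q$ is equivalent to $\Box_a q$. More generally, every single-agent formula is equivalent to one without nested modalities. Applying this fact to each agent in turn makes any formula alternating. No agent needs the help of another.

**Borrowing another agent.** Suppose instead that each accessibility relation is a partial order with no chain of three points. Now $\Diamond_a\Box_a q$ cannot be flattened. A formula without nesting cannot distinguish a $q$-world whose only proper successor falsifies $q$ from a $q$-world with a proper successor of each kind. But let $b$ be a second agent, and put
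$$\gamma := p\wedge\Diamond_a\Diamond_b\neg p,\qquad \delta(p):=\Box_b p\vee\Diamond_b(\gamma\wedge\Box_a\Diamond_b\neg\gamma).$$
Then $p\leftrightarrow\delta(p)$ is valid.

- Suppose $p$ holds at $w$ and $\Box_b p$ fails. Then $\gamma$ holds at $w$. Each $a$-successor of $w$ either satisfies $\Diamond_b\neg p$, or else is different from $w$, is $a$-maximal, and falsifies $\gamma$. In both cases it satisfies $\Diamond_b\neg\gamma$. So $\delta(p)$ holds at $w$.
- Suppose $p$ fails at $w$. Then $\Box_b p$ fails. A witness for the second disjunct would be a $b$-maximal world satisfying $\gamma\wedge\Diamond_b\neg\gamma$, which is impossible.

Hence $\Diamond_a\Box_a q$ is equivalent to $\Diamond_a\delta(\Box_a q)$, which is agent-alternating. We have assumed no connection between the two agents' relations. Yet talking about $b$ lets us paraphrase a statement that concerns $a$ alone.

This leads to our question: for which logics can introspective formulas be paraphrased away, and how many agents does it take?

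The closest earlier work is by Ding, Holliday, and Zhang [3], who studied the agent-alternating fragment for the fifteen logics of the modal logic cube. By their Appendix B, the fragment loses no expressive power over $\mathsf{K45}$, whereas it does over $\mathsf{S4}$, $\mathsf{KD5}$, and $\mathsf B$. In the cube, then, flattening is the only source of the normal form. For a single agent, our question asks which logics have modal depth at most one in the sense of Shehtman [10]. We know of no earlier treatment of the multi-agent question outside the cube, or of its dependence on the number of agents.

In § 2, we define reducibility and state the classification. It covers all logics without $\mathsf T$, all extensions of $\mathsf{K4}$, and all sublogics of $\mathsf{S5}$, whether or not they are Kripke complete. In § 3, we extend the second example to partial orders of any bounded height, using a third agent when the height exceeds three. In § 4, we prove the matching negative results. In § 5, we give positive results for some logics that have $\mathsf T$ but neither $\mathsf 4$ nor $\mathsf 5$. We close in § 6 with what remains open. The single-agent case is treated in Appendix A.

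## 2 Reducible logics

Let $A$ be a finite nonempty set of agents. The language $\mathcal L$ is built from $\top$ and countably many proposition letters using $\neg$, $\wedge$, and $\Box_a$ for $a\in A$.

**Definition 2.1.** We define the following by simultaneous induction.

- An *$a$-report* is a formula $\Box_a\chi$ with $\chi\in\mathcal L_{-a}$.
- $\mathcal L_{-a}$ consists of the Boolean combinations of letters and $b$-reports for $b\ne a$.

The set $\mathcal L_{alt}$ of *alternating* formulas consists of the Boolean combinations of letters and reports of any agents.

For $|A|\ge2$ these are the fragments of [3]. For $|A|=1$, the alternating formulas are those of modal depth at most one, which we call *flat*.

By a *logic* we mean a consistent normal modal logic in one modality. Its *fusion* $\mathsf L^A$ is the least normal logic in $\mathcal L$ containing a copy of $\mathsf L$ for each agent.

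**Definition 2.2.** A logic $\mathsf L$ is *$k$-reducible* if, for $|A|=k$, every formula is equivalent in $\mathsf L^A$ to an alternating formula. Let $\kappa(\mathsf L)$ be the least such $k$, or $\infty$ if there is none. We call $\mathsf L$ *reducible* if $\kappa(\mathsf L)<\infty$.

Clearly $\mathsf L\subseteq\mathsf L'$ implies $\kappa(\mathsf L')\le\kappa(\mathsf L)$. The next lemma shows that $\kappa(\mathsf L)$ settles the question for every number of agents.

**Lemma 2.3.** *If $\mathsf L$ is $k$-reducible, then it is $m$-reducible for all $m\ge k$.*

*Proof.* Let $|A|=m$. By induction on formulas, it suffices to treat $\Box_a\varphi$ with $\varphi$ alternating. Choose a set $B$ of $k$ agents containing $a$. Replace the maximal subformulas of the form $\Box_d\chi$ with $d\notin B$ by fresh letters. The result has an alternating equivalent in $\mathsf L^B$. The replaced subformulas are reports of agents outside $B$, so substituting them back preserves alternation. ∎

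We use standard facts about canonical models, general frames, and p-morphisms [1, 2]. We say that $\mathsf L$ *has* a frame if the frame validates $\mathsf L$. A multi-agent general frame validates $\mathsf L^A$ whenever each of its single-agent reducts validates $\mathsf L$. The *$n$-chain* is the reflexive linear order on $n$ points. The frame $C_n$ is the $n$-point cluster, and $C_2^+$ is $C_2$ placed below one further reflexive point. Letters not mentioned in the description of a model are false everywhere.

**Definition 2.4.** Let $\pi_1(p):=p$ and $\pi_{m+1}(p):=p\wedge\Diamond\pi_m(\neg p)$. For $n\ge1$, let $\mathsf{Grz}_n$ be the extension of $\mathsf{S4}$ by the axiom $\neg\pi_{n+1}(p)$.

The axiom forbids a path of $n+1$ worlds along which $p$ alternates. It is valid on partial orders of *height at most $n$*, meaning those with no chain of $n+1$ points.

Conversely, every relation in the canonical model of $\mathsf{Grz}_n^A$ is such an order. It is a preorder because of $\mathsf{S4}$. If two distinct worlds saw each other, a formula separating them would refute an instance of the axiom. So would a formula true at exactly the odd members of a chain of $n+1$ worlds. Thus $\mathsf{Grz}_n$ is the familiar Grzegorczyk logic of depth $n$.

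Appendix A lists eight logics $\mathsf E_1,\dots,\mathsf E_8$ by their frames. The first three are $\mathsf{K45}$, $\mathsf K+\Box(p\leftrightarrow\Box p)$, and $\mathsf K+\Box\Box\bot$. Our main result is the following.

**Theorem 2.5.** *Let $\mathsf L$ be a logic such that $\mathsf T\notin\mathsf L$, or $\mathsf 4\in\mathsf L$, or $\mathsf L\subseteq\mathsf{S5}$. Then $\kappa(\mathsf L)$ is given by the first of the following cases that applies:*

1. *$\kappa(\mathsf L)=1$ if $\mathsf L$ contains one of $\mathsf E_1,\dots,\mathsf E_8$;*
2. *$\kappa(\mathsf L)=2$ if $\mathsf L$ contains $\mathsf{Grz}_3$;*
3. *$\kappa(\mathsf L)=3$ if $\mathsf L$ contains $\mathsf{Grz}_n$ for some $n$;*
4. *$\kappa(\mathsf L)=\infty$ otherwise.*

*Proof.* By Proposition A.1, $\kappa(\mathsf L)=1$ exactly in case 1. Propositions 3.5 and 3.6 give the upper bounds in cases 2 and 3.

In case 3, $\mathsf L$ has neither $C_2$ nor $C_2^+$, since both refute $\mathsf{Grz}_n$. As $\mathsf L\not\supseteq\mathsf{Grz}_3$, it has the 4-chain by Lemma 4.1. So it is not 2-reducible, by Proposition 4.2.

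In case 4, if $\mathsf T\notin\mathsf L$, we apply Proposition 4.5. Suppose $\mathsf T\in\mathsf L$. Since $\mathsf{S5}\supseteq\mathsf E_1$, we have $\mathsf L\not\supseteq\mathsf{S5}$. If $\mathsf L\subseteq\mathsf{S5}$, then $\mathsf L$ has $C_2$, and Proposition 4.4 applies. If $\mathsf 4\in\mathsf L$, then by Lemma 4.1 it has $C_2$, or $C_2^+$, or all finite chains. So Proposition 4.3 or 4.4 applies. ∎

All four values occur. By the second example in § 1, $\mathsf{Grz}_2$ is not 1-reducible. Hence $\kappa(\mathsf{Grz}_2)=\kappa(\mathsf{Grz}_3)=2$, while $\kappa(\mathsf{Grz}_n)=3$ for $n\ge4$.

The theorem also singles out the standard logics of knowledge and belief.

**Corollary 2.6.**

1. *$\mathsf{S5}$ is the only reducible logic between $\mathsf{KT}$ and $\mathsf{S5}$.*
2. *A reducible logic with the same flat theorems as $\mathsf{KD}$ is either $\mathsf{KD45}$ or $\mathsf{KD}+\Box(p\leftrightarrow\Box p)$.*

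Part 1 follows from Proposition 4.4, and part 2 is proved at the end of Appendix A. In particular, the logics $\mathsf{S4.2}$, $\mathsf{S4.3}$, $\mathsf{S4F}$, and $\mathsf{S4.4}$, which have been considered as logics of knowledge [11], lack the normal form for every number of agents.

## 3 Reducing with the help of other agents

We first isolate the role played by $\delta(p)$ in the introduction.

**Definition 3.1.** A *$k$-agent disguise* for $\mathsf L$ is a Boolean combination $\delta(p)$ of reports, in the language of a set $B$ of $k$ agents, such that $p\leftrightarrow\delta(p)\in\mathsf L^B$.

**Lemma 3.2.** *If $\mathsf L$ has a $k$-agent disguise, then $\kappa(\mathsf L)\le k+1$.*

*Proof.* Let $|A|=k+1$. Again it suffices to treat $\Box_a\varphi$ with $\varphi$ alternating. Rename the agents of the disguise $\delta$ so that they are those of $A\setminus\{a\}$. The formula $\varphi$ is a Boolean combination of letters and reports. In this combination, replace each $a$-report $\rho$ by the equivalent formula $\delta(\rho)$, which lies in $\mathcal L_{-a}$. The result $\varphi'$ lies in $\mathcal L_{-a}$, so $\Box_a\varphi'$ is alternating. ∎

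To find disguises, we work in the canonical model of $\mathsf L^A$. We attach the following data to a world $w$.

- Its *colour* is the set of letters true at $w$.
- Its *$a$-view* is the set of $a$-reports true at $w$.
- Its *profile* consists of its colour and its views for all agents.
- Its *$a$-face* is its profile with the $a$-view omitted.

Two worlds have the same profile iff they agree on $\mathcal L_{alt}$. They have the same $a$-face iff they agree on $\mathcal L_{-a}$. We say that $w$ *sees* an $a$-face if some $R_a$-successor of $w$ has that face.

**Lemma 3.3.** *In the canonical model of $\mathsf L^A$:*

1. *worlds with the same $a$-view see the same $a$-faces;*
2. *if $\mathcal F\subseteq\mathcal L$ is closed under Boolean operations, and any two worlds that agree on $\mathcal F$ agree on $\varphi$, then $\varphi$ is equivalent to a member of $\mathcal F$.*

*Proof.* For 1, let $u$ and $v$ have the same $a$-view, and let $uR_au'$. For each $\chi\in u'\cap\mathcal L_{-a}$ we have $\Diamond_a\chi\in u$, and hence $\Diamond_a\chi\in v$. Since $u'\cap\mathcal L_{-a}$ is closed under conjunction, it is consistent with $\{\psi\mid\Box_a\psi\in v\}$. So it is contained in an $R_a$-successor of $v$.

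For 2, if $\varphi\in u$, then $(u\cap\mathcal F)\cup\{\neg\varphi\}$ is inconsistent. So some $\chi_u\in u\cap\mathcal F$ implies $\varphi$. The set $\{\varphi\}\cup\{\neg\chi_u\mid\varphi\in u\}$ is also inconsistent. Hence $\varphi$ is equivalent to a finite disjunction of formulas $\chi_u$. ∎

For the rest of this section, let $A=\{a,b\}$ and work in the canonical model of $\mathsf{Grz}_n^A$. Here an $a$-face consists of a colour and a $b$-view.

For $i\in A$, let $h_i(w)$ be the number of points in a longest $R_i$-chain starting at $w$. Then $1\le h_i(w)\le n$, and $h_i$ decreases strictly on passing to a proper $R_i$-successor. Define
$$
\begin{aligned}
f_i(w)&:=\min\{h_i(u)\mid u\text{ has the same $i$-face as }w\},\\
g_i(w)&:=\min\{h_i(u)\mid u\text{ has the same $i$-view as }w\}.
\end{aligned}
$$
By reflexivity and Lemma 3.3(1), every world with the $i$-view of $w$ sees the $i$-face of $w$. Hence $f_i(w)\le g_i(w)$. Call $w$ *$i$-settled* if $f_i(w)=g_i(w)$. This depends only on the profile of $w$. Call $w$ *settled* if it is both $a$-settled and $b$-settled.

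**Lemma 3.4.** *For each $i\in A$:*

1. *two $i$-settled worlds with the same $i$-view have the same profile;*
2. *for every world $w$, some settled world has the same colour and $i$-view as $w$;*
3. *two worlds with the same $i$-view have the same colour.*

*Proof.* For 1, fix an $i$-view, and choose a world $u$ with that view for which $h_i(u)$ is least. Let $w$ be any $i$-settled world with that view. Then $u$ has an $R_i$-successor $u'$ with the $i$-face of $w$, and
$$h_i(u')\ge f_i(w)=g_i(w)=h_i(u).$$
So $u'=u$. Thus $w$ has both the $i$-face and the $i$-view of $u$, and therefore its profile.

We prove 2 for both agents at once, by induction on $g_a(w)+g_b(w)$. If $w$ is settled, there is nothing to show. Otherwise we may assume by symmetry that $w$ is not $a$-settled. Choose $w'$ with the $a$-face of $w$ and $h_a(w')=f_a(w)$. Then $w'$ has the colour and $b$-view of $w$, and
$$g_b(w')=g_b(w),\qquad g_a(w')\le h_a(w')=f_a(w)<g_a(w).$$
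By the induction hypothesis, some settled world $y$ has the colour and $b$-view of $w$. This proves the claim for $i=b$.

It also shows that $w$ is not $b$-settled. For otherwise, by part 1, $w$ would have the profile of $y$ and so be settled. We can therefore repeat the argument with $a$ and $b$ exchanged, which proves the claim for $i=a$.

For 3, apply part 2 to both worlds. The two resulting settled worlds have the same $i$-view, so by part 1 they have the same colour. ∎

**Proposition 3.5 (Three agents suffice).** *For every $n$, $\mathsf{Grz}_n$ has a two-agent disguise. Hence $\kappa(\mathsf{Grz}_n)\le3$.*

*Proof.* By Lemma 3.4(3), worlds that agree on all $a$-reports agree on $p$. By Lemma 3.3(2), $p$ is equivalent to a Boolean combination of $a$-reports. Now apply Lemma 3.2. ∎

In particular, in any finite model with at least three agents whose relations are all partial orders, worlds that agree on the alternating formulas are bisimilar.

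At height three, the third agent can be dispensed with.

**Proposition 3.6 (Two agents suffice at height three).** *$\kappa(\mathsf{Grz}_3)\le2$.*

*Proof.* Let $n=3$. We show that having the same profile is a bisimulation on the canonical model. The result then follows from Lemma 3.3(2). By symmetry, we need only consider $R_a$. Lemma 3.4(1), applied to $b$, gives:

(∗) Settled worlds with the same $a$-face have the same profile.

Suppose $w$ is not settled. By Lemma 3.4(2), some settled $y$ has the $a$-view of $w$. The profiles of $y$ and $w$ differ, so their $a$-faces differ. Since $y$ sees its own $a$-face, $w$ has a proper $R_a$-successor $w^+$ with the $a$-face of $y$.

Moreover, $w$ is not $a$-settled, by Lemma 3.4(1). Hence
$$h_a(w^+)\ge f_a(y)=g_a(y)=g_a(w)>f_a(w)\ge1.$$
It follows that $h_a(w)=3$. As $w$ was any unsettled world, *every proper $R_a$-successor of any world is settled*. In particular $w^+$ is settled. By (∗) it has the profile of $y$, and so it has the $a$-view of $w$.

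Consequently, every $a$-face seen by a world $v$ is the face of a *settled* successor of $v$. If $v$ is settled, this holds because all its successors are settled. If not, then $v^+$ sees the same $a$-faces as $v$, and all successors of $v^+$ are settled successors of $v$.

Now let $u$ and $v$ have the same profile, and let $uR_au'$. If $u'=u$, we match it with $v$. Otherwise $u'$ is settled. By Lemma 3.3(1) and the preceding paragraph, $v$ has a settled successor with the $a$-face of $u'$. By (∗), this successor has the profile of $u'$. ∎

## 4 Non-reducibility results

The next lemma belongs to the standard theory of extensions of $\mathsf{S4}$ (see [2]). We include a proof adapted to our axiom for $\mathsf{Grz}_n$.

**Lemma 4.1.** *Let $\mathsf L\supseteq\mathsf{S4}$.*

1. *If $\mathsf L\not\supseteq\mathsf{S5}$, then $\mathsf L$ has the 2-chain.*
2. *If $\mathsf L\not\supseteq\mathsf{Grz}_n$, then $\mathsf L$ has the $(n+1)$-chain, $C_2$, or $C_2^+$.*

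*Proof.* A finite frame validates $\mathsf L$ if it is the image of a generated subframe of the canonical frame under a p-morphism with definable fibres. We exhibit such maps.

For 1, some world satisfies $p\wedge\Diamond\Box\neg p$. That world lies outside the set $G$ defined by $\Box\Diamond p\vee\Box\neg p$. The set $G$ is closed under successors, and every world has a successor in $G$. Map $G$ to the top of the 2-chain and its complement to the bottom.

For 2, let $U_m$ be the set defined by $\pi_m(p)\vee\pi_m(\neg p)$. These sets decrease with $m$ and are closed under predecessors. The set $U_1$ contains every world, and $U_{n+1}\ne\varnothing$ by hypothesis. A world lies in $U_{m+1}$ iff it has a successor in $U_m$ with the opposite value of $p$. Hence each world in $U_{m+1}\setminus U_{m+2}$ has a successor in $U_m\setminus U_{m+1}$.

If some $w$ lies in $U_{n+1}\setminus U_{n+2}$, then $u\mapsto\max\{m\mid u\in U_m\}$ maps the subframe generated by $w$ p-morphically onto the $(n+1)$-chain.

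Otherwise let $U=U_{n+1}=U_{n+2}$. Every world of $U$ has both a $p$-successor and a $\neg p$-successor in $U$. If some world of $U$ has all its successors in $U$, then the value of $p$ maps the subframe it generates onto $C_2$. If there is no such world, map $U$ to the cluster of $C_2^+$ according to the value of $p$, and map all other worlds to the top. ∎

**Proposition 4.2 (Height four).** *A logic that has the 4-chain is not 2-reducible.*

*Proof.* Take five worlds $x_1,x_2,x_3,x_4,o$, with $p$ true only at $o$. Let the two relations be the reflexive transitive closures of
$$
R_a:\ x_1\to x_2\to x_3\to x_4,\qquad\qquad R_b:\ x_2\to x_4\to o\to x_3.
$$
Each is a 4-chain together with an isolated reflexive point, so each validates the logic. We prove the following by simultaneous induction on modal depth:

- $x_1$, $x_2$, and $x_3$ agree on all $a$-reports;
- $x_1$ and $x_3$ agree on all $b$-reports, and so do $x_2$ and $x_4$.

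Consider an $a$-report $\Box_a\chi$. By the induction hypothesis, $x_1$ agrees with $x_3$ on $\chi$, and $x_2$ with $x_4$. So at each of $x_1,x_2,x_3$, the report holds iff $\chi$ holds at $x_3$ and $x_4$.

Consider a $b$-report $\Box_b\chi$. By the induction hypothesis, $x_1,x_2,x_3$ agree on $\chi$. The claim follows because $R_b(x_1)=\{x_1\}$, $R_b(x_3)=\{x_3\}$, and $R_b(x_2)=R_b(x_4)\cup\{x_2\}$ with $x_3\in R_b(x_4)$.

Thus $x_1$ and $x_3$ agree on $\mathcal L_{alt}$. But $\Diamond_a(\Diamond_bp\wedge\Diamond_a\neg\Diamond_bp)$ is true at $x_1$ and false at $x_3$. ∎

**Proposition 4.3 (Unbounded height).** *A logic that has all finite chains is not reducible.*

*Proof.* Fix $A$, an agent $a\in A$, and a number $d\ge1$. Take the worlds $\{1,2,3,4\}\times\{0,\dots,d\}$, and call the second coordinate the *layer*. Let $p$ hold at $(x,j)$ iff $x$ is even. For $b\ne a$, define
$$
\begin{aligned}
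(x,j)R_a(y,l)&\iff l=j\text{ and }x\le y,\\
(x,j)R_b(y,l)&\iff l<j,\ \text{ or }\ l=j\text{ and }x\le y.
\end{aligned}
$$
Each relation is a disjoint union of finite chains.

We show by induction on $e\le d$ that a formula of depth at most $e$ has the same value at $(x,j)$ for all $j\ge e$. The cases of letters, Boolean connectives, and $\Box_a$ are immediate. Consider $\Box_b\chi$ with $b\ne a$ and $\chi$ of depth less than $e$. A world in a layer $j\ge e$ has all worlds in layers below $e$ as $R_b$-successors. By the induction hypothesis, every remaining world agrees on $\chi$ with its copy in layer $e-1$. So in layers $j\ge e$, the formula $\Box_b\chi$ holds iff $\chi$ holds throughout the model. This completes the induction.

It also shows that, within layer $d$, the value of a formula of $\mathcal L_{-a}$ of depth at most $d$ depends only on the value of $p$. Both $(1,d)$ and $(3,d)$ falsify $p$ and have $R_a$-successors of both kinds. So they agree on all alternating formulas of depth at most $d$. They disagree on $\Diamond_a(p\wedge\Diamond_a\neg p)$. Since $d$ was arbitrary, this formula has no alternating equivalent. ∎

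**Proposition 4.4 (Clusters).** *Suppose $\mathsf T\in\mathsf L$, $\mathsf L\not\supseteq\mathsf{S5}$, and $\mathsf L$ has $C_2$ or $C_2^+$. Then $\mathsf L$ is not reducible.*

*Proof.* We first find two single-agent models $\mathcal M_0,\mathcal M_1$ and a world $w$ with the following properties. The models are based on general frames for $\mathsf L$ with the same domain $W$ and the same admissible sets. We have $w\in R_0(w)=R_1(w)$, and the two valuations agree on this set. Finally, some formula distinguishes $\mathcal M_0,w$ from $\mathcal M_1,w$.

- If $\mathsf L$ has $C_2^+$, let $W=\{w,y,z\}$, with $p$ true only at $z$. Let $R_0$ put the cluster $\{w,y\}$ below $z$, and let $R_1$ put the cluster $\{w,z\}$ below $y$. The formula is $\Diamond\Box p$.
- If $\mathsf L$ has $C_2$ and $\mathsf 4\in\mathsf L$, then $\mathsf L$ also has the 2-chain, by Lemma 4.1. Let $W=\{w,y\}$, with $p$ true only at $y$. Let $R_0$ be the chain from $w$ to $y$, and let $R_1$ be the cluster. The formula is again $\Diamond\Box p$.
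- If $\mathsf 4\notin\mathsf L$, let $\mathcal M_0$ be the canonical model, with the definable sets admissible, and let $w$ contain $\Box p\wedge\neg\Box\Box p$. Obtain $\mathcal M_1$ by making $p$ true everywhere. The formula is $\Box\Box p$.

Fix $A$ and $a\in A$. Form the disjoint union of the two models on $W\times\{0,1\}$, and let $R_a$ be its relation. For each $b\ne a$, let $R_b$ be the equivalence relation whose classes are the pairs $\{x\}\times\{0,1\}$. If $\mathsf L$ has $C_2^+$, add one more world, reflexive for all agents, and make it an $R_b$-successor of every world for each $b\ne a$.

Call a set admissible if its two slices in $W$ are admissible. These sets are closed under all the operations, and each single-agent reduct validates $\mathsf L$. So we have a model of $\mathsf L^A$.

For $x\in R_0(w)$, the worlds $(x,0)$ and $(x,1)$ satisfy the same letters and have the same $R_b$-successors for all $b\ne a$. So they agree on $\mathcal L_{-a}$. Hence $(w,0)$ and $(w,1)$ agree on $\mathcal L_{alt}$. They disagree on the distinguishing formula, written with $\Box_a$. ∎

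Finally, without $\mathsf T$, other agents are of no help. The proof combines general frames by identifying their countable atomless Boolean algebras, a device due to Thomason [12].

**Proposition 4.5 (No factivity).** *If $\mathsf T\notin\mathsf L$ and $\mathsf L$ is reducible, then $\kappa(\mathsf L)=1$.*

*Proof.* Suppose $\mathsf L$ is $|A|$-reducible with $|A|\ge2$, and fix $a\in A$. Let $(W,R,V)$ be the canonical model of $\mathsf L$. We construct a model of $\mathsf L^A$ with two properties:

- it contains $(W,R,V)$ as an $R_a$-generated submodel;
- every $b$-report with $b\ne a$ has a constant truth value on $W$.

This suffices. Given a formula $\varphi$ in $\Box_a$ alone, take an alternating equivalent, and replace its maximal subformulas that are reports of other agents by their constant values. The result is flat and agrees with $\varphi$ throughout $W$. So the two are equivalent in $\mathsf L$.

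If $\Diamond\top\notin\mathsf L$, then the canonical frame has a world without successors. So $\mathsf L$ has every frame with the empty relation. Take $R_a=R$ and $R_b=\varnothing$ for $b\ne a$.

Now suppose $\Diamond\top\in\mathsf L$, so that $R$ is serial. The Lindenbaum algebra of $\mathsf L$ is countable. It is atomless, since a fresh letter splits any consistent formula. So $W$, with the definable sets as its clopen sets, is a Cantor space, as is every nonempty clopen subset.

Let $Z$ be the set defined by $\Box p\wedge\neg p$. It is nonempty because $\mathsf T\notin\mathsf L$. Every world of $Z$ has successors, and all of them lie in $W\setminus Z$.

Let $X$ be the disjoint union of $W$ and further Cantor spaces $X_i$ for $i\in A$. Define relations on $X$ as follows.

- For $b\ne a$, choose a homeomorphism $W\to X$ taking $W\setminus Z$ onto $X_b$. Let $R_b$ be the image of $R$.
- Choose a homeomorphism $W\to X\setminus W$ taking $W\setminus Z$ onto $X_a$. Let $R_a$ be the union of $R$ and its image.

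With the clopen sets admissible, each reduct is a copy of the canonical general frame or a disjoint union of two copies. So the resulting general frame validates $\mathsf L^A$. Use $V$ on $W$, and make all letters false elsewhere.

For $j\ne i$, each world of $X_i$ has $R_j$-successors, and all of them lie in $X_j$. It follows by simultaneous induction that, for every $i$, each formula of $\mathcal L_{-i}$ has a constant truth value on $X_i$. For $b\ne a$, each world of $W$ also has $R_b$-successors, all in $X_b$. Hence every $b$-report is constant on $W$, as required. ∎

## 5 Dropping positive introspection as well?

The logics $\mathsf{Grz}_n$ still contain $\mathsf 4$. In view of Proposition 4.4, one might expect every reducible logic containing $\mathsf T$ to contain $\mathsf 4$. We now show that this is not so.

By a *cycle* we mean a directed cycle through pairwise distinct worlds. The proof replaces the heights used in § 3 by a linear dependence argument, adapted from Seymour's work on two-colouring hypergraphs [9].

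**Theorem 5.1.** *Let $\mathsf L$ be the logic of a finite reflexive frame with no cycle of even length. Then $\mathsf L$ has a three-agent disguise, and hence $\kappa(\mathsf L)\le4$.*

*Proof.* Let the frame have $m$ worlds. Then $\mathsf L$ contains $\mathsf T$, the usual axiom bounding the number of successors by $m$, and
$$\neg\Big(p\wedge\Box^m\big((p\to\neg q\wedge\Diamond q)\wedge(q\to\Diamond p)\big)\Big).\tag{1}$$
Indeed, a refutation of (1) on the frame would give an infinite path alternating between two disjoint sets. Its first repetition would close a cycle of even length.

Work in the canonical model of $\mathsf L^{\{a,b,c\}}$. Each $R_i$ is reflexive, and every world has at most $m$ successors under it. We claim:

(∗∗) There are no disjoint nonempty sets $P,Q$ such that every world in either set has an $R_i$-successor in the other.

Otherwise, take $w\in P$. Only finitely many worlds lie within $m+1$ steps of $w$ along $R_i$. On these worlds, $P$ and $Q$ are defined by formulas. Substituting those formulas for $p$ and $q$ refutes (1) at $w$.

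Fix a $c$-view, and let $Y$ be the set of worlds with that view. By reflexivity and Lemma 3.3(1), any one member of $Y$ sees the $c$-faces of all members of $Y$. So only finitely many profiles occur in $Y$. For $i\in\{a,b\}$, let $s_i$ be the number of $i$-faces occurring in $Y$, and let $t_i$ be the number of $i$-views occurring in $Y$.

We show that $s_i\le t_i$. Assign an unknown real weight to each $i$-face occurring in $Y$, and weight zero to all other $i$-faces. For each $w\in Y$, require that the weights of the distinct $i$-faces seen by $w$ sum to zero. By Lemma 3.3(1), this is a homogeneous system of at most $t_i$ equations in $s_i$ unknowns.

If $s_i>t_i$, the system has a nonzero solution. Let $P$ and $Q$ be the sets of worlds whose $i$-faces have positive and negative weight, respectively. At least one of them is nonempty. Both are contained in $Y$, since an $i$-face includes the $c$-view. Each world in either set sees its own face, so it also sees a face of the opposite sign. This contradicts (∗∗).

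A $b$-face includes the $a$-view, and an $a$-face includes the $b$-view. Therefore
$$t_a\le s_b\le t_b\le s_a\le t_a.$$
So $s_b=t_a$. This means that within $Y$ the $a$-view determines the $b$-face, and in particular the colour.

Thus any two worlds with the same $a$-view and $c$-view agree on $p$. Lemma 3.3(2) gives a disguise, and Lemma 3.2 gives the bound. ∎

For example, take a directed cycle of odd length at least three and add a loop at each world. The logic of this frame is reducible and contains $\mathsf T$, but it contains neither $\mathsf 4$ nor $\mathsf 5$.

## 6 Discussion

We have seen two ways for introspective formulas to be dispensable. Either each agent's logic flattens them, or the other agents can restate any proposition in terms of their own attitudes. In the range of Theorem 2.5, every reducible logic has one of these two properties. For the logics between $\mathsf{KT}$ and $\mathsf{S5}$, Corollary 2.6 confirms the picture that [3] obtained for the cube: the normal form requires full introspection. For factive logics in general, that picture fails.

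Our classification does not cover all normal logics. It leaves open the logics that contain $\mathsf T$, lack $\mathsf 4$, and have neither $C_2$ nor $C_2^+$. Theorem 5.1 shows that infinitely many of these are reducible, but it gives only an upper bound. We do not know whether $\kappa(\mathsf L)$ is ever finite and greater than three.

There is also a quantitative question. Once a disguise for $\mathsf{Grz}_n$ is fixed, the translation of Lemma 3.2 increases modal depth by at most a constant factor. The models of Proposition 4.3 have height $4(d+1)$, so the depth of a disguise must grow at least linearly with $n$. Our existence proof uses compactness and supplies no explicit upper bound. It would be interesting to find formulas for all $n$ as explicit as the one given in the introduction for $n=2$.

## A The logics reducible with one agent

Besides the clusters $C_n$, we need the following frames, where $n\ge1$.

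- $\bullet$ is the one-point irreflexive frame.
- $F_n^{\varnothing}$, $F_n^{=}$, and $F_n^{\forall}$ have an irreflexive root that sees $n$ other worlds, none of which sees the root. On those worlds the relation is empty, the identity, and universal, respectively. Note that $F_1^{=}=F_1^{\forall}$.
- $G^{\varnothing}$ and $G^{=}$ are obtained from $F_1^{\varnothing}$ and $F_1^{=}$ by making the root reflexive.
- $N_2$ and $N_3$ have two and three worlds, respectively, related by inequality.
- $N_3'$ has two worlds that see each other, exactly one of which is reflexive. It is a p-morphic image of $N_3$.

Let $\mathsf E_j$ be the logic of the class consisting of $\bullet$ and the frames in row $j$.

| $j$ | Frames |
|---|---|
| 1 | all $C_n$, all $F_n^{\forall}$ |
| 2 | $C_1$, all $F_n^{=}$ |
| 3 | all $F_n^{\varnothing}$ |
| 4 | $G^{\varnothing}$ |
| 5 | $C_1$, $G^{=}$, $F_1^{=}$ |
| 6 | $C_1$, $G^{=}$, $N_2$ |
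| 7 | all $C_n$, $N_2$ |
| 8 | $C_1$, $N_3$, $N_3'$ |

**Proposition A.1.** *For any logic $\mathsf L$, the following are equivalent:*

1. *$\kappa(\mathsf L)=1$;*
2. *$\mathsf L$ has the finite model property, and its finite rooted frames all lie in a single one of the eight classes;*
3. *$\mathsf L\supseteq\mathsf E_j$ for some $j$.*

*Proof.* Relative to a finite set of letters, the *outline* of a world is the pair $(c,S)$ consisting of its colour and the set of colours of its successors. Each outline is defined by a flat formula. Worlds with the same outline agree on all flat formulas in those letters.

The implication from 2 to 3 is immediate.

**From 3 to 1.** In models on the frames of class $j$, the outline $(c,S)$ of a world determines the set of outlines of its successors. This set is empty if $S=\varnothing$. Otherwise it is as follows, with $d$ ranging over $S$.

- Classes 1, 2, and 3: the outlines $(d,S)$, $(d,\{d\})$, and $(d,\varnothing)$, respectively.
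- Class 4: $(c,S)$ and $(e,\varnothing)$, where $S=\{c,e\}$ and possibly $e=c$.
- Class 5: $(c,S)$ if $c\in S$, together with $(d,\{d\})$ for $d\ne c$.
- Class 6: as in class 5 if $c\in S$, and otherwise $(d,\{c\})$.
- Class 7: $(d,S)$ if $c\in S$, and otherwise $(d,\{c\})$.
- Class 8: a model on $C_1$ or $N_3'$ is a p-morphic image of one on $N_3$, and an outline determines a pointed model on $N_3$ up to isomorphism.

So having the same outline is a bisimulation between models in the class. Each formula is therefore equivalent in $\mathsf E_j$ to the disjunction of the outlines at which it is true.

**From 1 to 2.** There are only finitely many inequivalent flat formulas in any finite set of letters. So $\mathsf L$ is locally tabular, and hence it has the finite model property. We also have:

(†) In models on frames of $\mathsf L$, worlds with the same outline satisfy the same formulas in the given letters.

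We first determine the possible frames. Let $F$ be a finite frame of $\mathsf L$ with root $r$. Put $X=R(r)\setminus\{r\}$ and $n=|X|$.

(a) *Every world lies in $\{r\}\cup X$.* Otherwise, making $p$ true at just one world outside this set, rather than nowhere, would change the value at $r$ of some $\Diamond^mp$ without changing the outline.

(b) *Every permutation of $X$, extended by fixing $r$, is an automorphism.* Give each world its own letter. Permuting the letters of $X$ preserves the outline of $r$. By (†), it preserves the values at $r$ of all formulas $\Diamond(p\wedge\Diamond q)$, and these record the successors of the members of $X$.

Every frame with $n\le1$ that satisfies (a) appears in our list. Suppose $n\ge2$.

If $n\ge3$, the relation on $X$ is not inequality. For otherwise, making $p$ true at exactly one member of $X$, or at exactly two, would give the same outline but different values of $\Diamond(p\wedge\Diamond p)$.

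Suppose the members of $X$ see $r$. Then every world is a root, so by (a) any two distinct worlds see each other. By (b), applied to the different roots, either all worlds are reflexive or none is. Thus $F$ is a cluster or $N_3$.

Suppose the members of $X$ do not see $r$. By (b), the relation on $X$ is empty, the identity, universal, or inequality. In the last case $n=2$. Then $\mathsf L$ has $N_2$, a generated subframe of $F$, and $F_1^{=}$, a p-morphic image of $F$. With $p$ true only at their roots, these two frames violate (†) for $\Diamond\Diamond p$.

In the other three cases, $r$ must be irreflexive. For if $r$ were reflexive, making $p$ true only at $r$, or only at $r$ and one member of $X$, would give the same outline. These valuations are distinguished by $\Diamond(\neg p\wedge\Diamond p)$ in the universal case, and by $\Diamond(p\wedge\Box p)$ in the other two. So $F$ is $F_n^{\varnothing}$, $F_n^{=}$, or $F_n^{\forall}$.

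It remains to see which frames can occur together. With all letters false, the roots of all listed frames except $\bullet$ have the same outline. The formulas $\Diamond\Box\bot$ and $\Diamond\Diamond\top$ separate three groups: the frames $F_n^{\varnothing}$, the frame $G^{\varnothing}$, and the serial frames. By (†), only one group occurs. The first two give classes 3 and 4, so assume that all frames other than $\bullet$ are serial.

Next make $p$ true exactly at an irreflexive root. All the following frames then give the same outline, and $\Diamond\Diamond p$ and $\Diamond\Diamond\neg p$ separate the three groups
$$\{F_n^{=},F_n^{\forall}\mid n\ge1\},\qquad\{N_2\},\qquad\{N_3,N_3'\}.$$
Finally make $p$ false at exactly one world other than the root, taking the reflexive world as the root of $N_3'$. All the following frames then give the same outline, and $\Box\Diamond p$ and $\Box\Diamond\neg p$ separate the four groups
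$$\{C_n,F_n^{\forall}\mid n\ge2\},\qquad\{F_n^{=}\mid n\ge2\},\qquad\{G^{=}\},\qquad\{N_3,N_3'\}.$$
By (†), $\mathsf L$ has frames from at most one group in each display. If it has $N_3$ or $N_3'$, its frames lie in class 8. If it has $G^{=}$, they lie in class 5 or class 6. If it has some $F_n^{=}$ with $n\ge2$, they lie in class 2. Otherwise they lie in class 7 if it has $N_2$, and in class 1 if it does not. ∎

*Proof of Corollary 2.6(2).* Such a logic $\mathsf L$ contains $\Diamond\top$ but not $\mathsf T$. By Proposition 4.5 it is 1-reducible, so it satisfies condition 2 above.

For each $n\ge3$, consider a flat formula asserting $p\wedge\Box\neg p$ together with the existence of successors of $n$ different colours. It is consistent with $\mathsf{KD}$, and hence with $\mathsf L$. So $\mathsf L$ has a finite serial frame whose root is irreflexive and has at least $n$ successors. This frame must be $F_m^{\forall}$ or $F_m^{=}$ for some $m\ge n$.

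Thus the finite rooted frames of $\mathsf L$ lie in class 1 or in class 2. By closure under p-morphic images and generated subframes, they are exactly the serial frames of that class. The two resulting logics are $\mathsf{KD45}$ and $\mathsf{KD}+\Box(p\leftrightarrow\Box p)$. ∎
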